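\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,booktabs,float,algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\El}{\mathcal E}
\newcommand{\Rg}{\mathcal R}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lmo}{lmo}
\allowdisplaybreaks

\title[Projection-Free Strongly Monotone Variational Inequalities]{Solving Strongly Monotone Variational Inequalities at Nearly the Linear Minimization Cost of One Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

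\begin{abstract}
We give an algorithm for $\mu$-strongly monotone, $L$-Lipschitz variational inequalities over an arbitrary compact convex set of diameter at most $D$ in $\R^n$, accessed through a linear minimization oracle (LMO). Let $\gamma=L/\mu$ and $M=L^2D^2/(\mu\eps)$. The algorithm reaches gap $\eps\le\mu D^2$ with $\OO(\gamma\log 2M)$ operator evaluations, all at feasible points, and $\OO(n\log(1+M/n)\log(2+\gamma/n))$ LMO calls in total. We also prove that every deterministic algorithm needs $\Omega(n\log(1+M/n))$ LMO calls when $\eps\le\mu D^2/1200$. In this range the LMO count is therefore optimal, up to an absolute constant, for all $n\ge\gamma$. The result improves the $\OO(\log^2(1/\eps))$ complexity of Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico to $\OO(\log(1/\eps))$ and removes their interiority assumption.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

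The subject of this paper is the variational inequality problem (VIP)
\begin{equation}\label{VI}
\text{find}\quad x^*\in\V\quad\text{such that}\quad \ip{g(x^*)}{x-x^*}\ge0\quad\text{for all }x\in\V .
\end{equation}
Here $\V\subset\R^n$ is compact and convex, and $g$ is $\mu$-strongly monotone and $L$-Lipschitz on $\V$, with condition number $\gamma=L/\mu$. Saddle point problems, Nash equilibria and traffic assignment are standard sources of such problems \cite{FP}. In many of them, projecting onto $\V$ is hard, while a linear minimization oracle (LMO),
\[
\lmo(p)\in\arg\min_{v\in\V}\ip{p}{v},
\]
is available. A method then has two costs, evaluations of $g$ and LMO calls. The approaches closest to ours are the following.

\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item \textbf{Projection methods \cite{NS,Popov,Malitsky}:} The method of Nesterov and Scrimali \cite{NS} needs $\OO(\gamma\log(1/\eps))$ evaluations and projections. This is also the order of the known lower bound for large-scale saddle point problems \cite{ZHZ}. The methods of \cite{Popov,Malitsky} save an evaluation per step by extrapolating from the past.

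\item \textbf{Direct Frank--Wolfe iterations \cite{Hammond,Gidel,Hough,Harks,HP}:} These take the form
\[
x_{k+1}=(1-\alpha_k)x_k+\alpha_k\lmo(g(x_k)).
\]
Hough \cite{Hough} proved their convergence for monotone $C^1$ operators. On polytopes, Harks \cite{Harks} obtained distance $\OO(1/k)$ with instance-dependent constants and showed that no prescribed vanishing, nonsummable stepsizes do better. A smoothed analysis of the constants is given in \cite{HP}. The linear rates of \cite{Gidel} for saddle point problems need additional geometric conditions.

\item \textbf{Frank--Wolfe inner loops \cite{LZ,Chen,RMG}:} Conditional gradient sliding \cite{LZ} replaces each projection by a run of Frank--Wolfe, and \cite{Chen} applies it to saddle point problems. Our starting point is the work of Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico \cite[Theorem~3.2 and Remark~3.3]{RMG}, who replace the projections of \cite{NS} by minimax subproblems. When all subproblem solutions are interior, they report overall complexity $\OO(\log^2(1/\eps))$, or $\OO(\log(1/\eps)/\eps)$ with diminishing stepsizes under a further condition.

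\item \textbf{Dual and cutting-plane methods \cite{JN,GLS,TKE,LSW}:} Juditsky and Nemirovski \cite{JN} solve a dual VIP built from a Fenchel-type representation of $g$. Without such a representation, one can compute each projection by a cutting-plane method on its dual, at a cost of order $n\log(1/\eps)$ LMO calls per projection. For convex minimization, logarithmic complexity with an LMO is the subject of the recent preprint \cite{Log}.
\end{enumerate}

When every projection is approximated separately, the LMO count is the number of outer iterations times the cost of an inner solve. We show that this product can be avoided without increasing the order of the number of evaluations. Table~\ref{tab} compares the counts in terms of
\[
M:=\frac{L^2D^2}{\mu\eps},\qquad\text{where } D\ge\operatorname{diam}\V .
\]

\begin{table}[H]
\caption{Total LMO calls. Each method uses $\OO(\gamma\log(1/\eps))$ evaluations as $\eps\to0$. Rows two and three multiply known outer and inner counts and are not quoted theorems.}\label{tab}
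\small
\begin{tabular}{lll}
\toprule
Method & Extra assumption & LMO calls\\
\midrule
\cite{RMG} & interior subproblem solutions & $\OO(\log^2(1/\eps))$\\
Projections by Frank--Wolfe & none & $\tilde\OO(M)$\\
Projections by cutting planes & none & $\OO(n\gamma\log^2(1/\eps))$\\
Theorem~\ref{thm:main} & none & $\OO(n\log(1+\frac Mn)\log(2+\frac\gamma n))$\\
\midrule
Lower bound, Theorem~\ref{thm:lower} & & $\Omega(n\log(1+\frac Mn))$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contribution.} Theorem~\ref{thm:main} gives one algorithm with a dimension-free number of evaluations, of the same order as in projection methods, and an LMO count that depends on $\gamma$ only through logarithms. It applies to every compact convex set and never evaluates $g$ outside $\V$. Theorem~\ref{thm:lower} shows that for $n\ge\gamma$ the LMO count is optimal jointly in $n,L,\mu,D$ and $\eps$. Its proof shows that as many calls are already needed to compute a single feasible projection with error of order $D/\sqrt M$.

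The main idea is to share one cutting-plane potential among all iterations. The iterates are running averages, and only these averages have to be feasible. They move by a fraction $\OO(1/\gamma)$ per step, so the progress made by earlier cuts carries over.

Several ingredients are borrowed. Lemma~\ref{lem:cut} is a regularized form of the volume reduction in the inscribed ellipsoid method \cite{TKE}. The certificate is the dual form of Fukushima's regularized gap \cite{Fukushima}. Evaluating at running averages follows best-response dynamics \cite{HS} and anytime online-to-batch conversion \cite{Cutkosky}, and the extrapolation follows \cite{Popov,Malitsky}. The lower bound combines the simplex argument of \cite{Jaggi,Lan} with a resisting oracle in the style of \cite{NY}.

\textbf{Roadmap.} Section~\ref{sec:prelim} develops the certificate and the inner oracle. Section~\ref{sec:main} presents the algorithm and its analysis, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:disc} discusses an extension and the limitations.

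\textbf{Notation.} Norms are Euclidean, logarithms are natural, and $e_i$ are the standard basis vectors. In our results, $\OO(\cdot)$ hides only absolute constants. For $x\in\R^n$ put $\hat x=(x,1)$. We identify an affine function $\ell$ with the vector in $\R^{n+1}$ satisfying $\ell(x)=\ip{\ell}{\hat x}$, so $\nabla\ell$ consists of its first $n$ entries. We call $\ell$ \emph{valid} if $\ell\ge0$ on $\V$. To \emph{test} $\ell$ is to compute $v=\lmo(\nabla\ell)$. Then either $\ell$ is valid, or $v$ is a \emph{witness}, meaning $v\in\V$ and $\ell(v)<0$. Finally, let
\[
H(t):=n\log(1+t/n),\qquad B(\sigma):=\log\sigma+2H(\sigma D),\qquad \kappa:=\tfrac13\log\tfrac98 .
\]
On $[0,\infty)$ the function $H$ is increasing, concave and subadditive. It satisfies $\log(1+t)\le H(t)\le t$, and $H(ct)\le cH(t)$ for $c\ge1$.

\section{Assumptions and Technical Preliminaries}\label{sec:prelim}

\begin{assumption}[Problem class]\label{ass}
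The set $\V\subset\R^n$ is compact and convex with diameter at most $D$, and a point $x_0\in\V$ is given. For known constants $0<\mu\le L$, the map $g:\V\to\R^n$ satisfies, for all $x,y\in\V$,
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item $\|g(x)-g(y)\|\le L\|x-y\|$,
\item $\ip{g(x)-g(y)}{x-y}\ge\mu\|x-y\|^2$.
\end{enumerate}
\end{assumption}

Under this assumption \eqref{VI} has a unique solution $x^*$ \cite{FP}. As in \cite{NS,RMG}, accuracy is measured by the gap function
\[
f(y):=\max_{x\in\V}\Big\{\ip{g(x)}{y-x}+\frac\mu2\|x-y\|^2\Big\}.
\]
For $y\in\V$, $x\in\R^n$ and an affine function $\ell$, define
\begin{gather*}
\psi_y(x):=\ip{g(y)}{y-x}-\frac\mu2\|x-y\|^2,\\
E(y,\ell):=\ell(y)+\frac{\|g(y)-\nabla\ell\|^2}{2\mu},\qquad z(y,\ell):=y-\frac{g(y)-\nabla\ell}{\mu}.
\end{gather*}

\begin{lemma}[Gap certificate]\label{lem:gap}
Let $y\in\V$ and let $\ell$ be affine.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
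\item $\psi_y(x)+\ell(x)=E(y,\ell)-\frac\mu2\|x-z(y,\ell)\|^2$ for all $x\in\R^n$.
\item If $\ell$ is valid, then $\frac\mu2\|y-x^*\|^2\le f(y)\le\max_{\V}\psi_y\le E(y,\ell)$.
\item If $s\in\R^n$, $\theta>0$ and $y^+=\frac{y+\theta s}{1+\theta}\in\V$, then $(1+\theta)\psi_{y^+}(s)\le\psi_y(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is completion of the square. The three inequalities in (ii) follow from the choice $x=x^*$, from strong monotonicity, and from (i), respectively. For (iii), note that $y-y^+=\frac{\theta}{1+\theta}(y-s)$. Strong monotonicity therefore gives
\[
\ip{g(y^+)}{y-s}\le\ip{g(y)}{y-s}-\frac{\mu\theta}{1+\theta}\|y-s\|^2 .
\]
Since $y^+-s=(y-s)/(1+\theta)$, we obtain
\[
(1+\theta)\psi_{y^+}(s)\le\ip{g(y)}{y-s}-\frac{\mu(1+2\theta)}{2(1+\theta)}\|y-s\|^2\le\psi_y(s).\qedhere
\]
\end{proof}

The point $s$ in (iii) need not be feasible. We next introduce the potential that will keep $y^+$ feasible and count the LMO calls. For a finite nonempty set $A\subset\V$, let
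\[
\El(A):=\{(\ell,X):\ X\succ0,\ \ \ell(a)\ge\|X\hat a\|\ \text{ for all }a\in A\},
\]
where $X$ is a symmetric matrix of order $n+1$. This set is convex. Its elements describe the ellipsoids, with center $\ell$ and shape $X$, that lie in the cone of affine functions nonnegative on $A$. For $u\in\R^{n+1}$ put
\[
\Rg(X):=\frac12\sum_{i=1}^n\|Xe_i\|^2-\log\det X-\frac n2,\qquad
\Phi_A(u):=\inf_{(\ell,X)\in\El(A)}\big\{\ip{\ell}{u}+\Rg(X)\big\}.
\]
By its definition, $\Phi_A(u)$ is concave in $u$ and nondecreasing in $A$.

\begin{lemma}[Potential bounds]\label{lem:pot}
Let $\sigma>0$ and $y\in\R^n$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item If $y\notin\conv A$, then $\Phi_A(\sigma\hat y)=-\infty$.
\item If $y\in\conv A$, then $1+\log\sigma\le\Phi_A(\sigma\hat y)\le1+B(\sigma)$.
\item If $y\in\conv A$ and $\sigma/2\le\sigma'\le\sigma$, then $\Phi_A(\sigma\hat y)-\Phi_A(\sigma'\hat y)\le4(B(\sigma)-B(\sigma'))$.
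\end{enumerate}
\end{lemma}

\begin{proof}
(i) Some affine function is nonnegative on $A$ and negative at $y$. Add large multiples of it to $\ell$.

(ii) Every $(\ell,X)\in\El(A)$ has $\ell(y)\ge\|X\hat y\|$ by convexity of the norm. The matrix with columns $e_1,\dots,e_n,\hat y$ has determinant one, so Hadamard's inequality gives $\det X\le\|X\hat y\|\prod_{i\le n}\|Xe_i\|$. The lower bound now follows from $\sigma t-\log t\ge1+\log\sigma$ and $t^2/2-\log t\ge1/2$.

For the upper bound, let $\xi=1/(1+\sigma D/n)$ and define $X\succ0$ by
\[
\|X(v,t)\|^2=\xi^2\|v-ty\|^2+t^2/\sigma^2\qquad(v\in\R^n,\ t\in\R).
\]
Then $\det X=\xi^n/\sigma$ and $\|Xe_i\|=\xi\le1$ for $i\le n$. With the constant function $\ell\equiv\xi D+1/\sigma$, the pair $(\ell,X)$ lies in $\El(A)$ and has value at most $1+\log\sigma+\sigma\xi D-n\log\xi$. Here $-n\log\xi=H(\sigma D)$, and $\sigma\xi D\le H(\sigma D)$ because $t/(1+t)\le\log(1+t)$.

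(iii) Write $\varphi(t)=\Phi_A(t\hat y)$ and $\rho=\sigma'/\sigma$. Multiplying a pair by $\rho$ keeps it in $\El(A)$ and raises $\Rg$ by at most $(n+1)\log(1/\rho)$. Hence $\varphi(\sigma)-\varphi(\sigma')\le2(1-\rho)(n+1)$. By concavity and (ii), we also have
\[
\varphi(\sigma)-\varphi(\sigma')\le2(1-\rho)\big(\varphi(\sigma)-\varphi(\sigma/2)\big)\le2(1-\rho)(\log2+2\sigma D).
\]
The difference is thus at most $4(1-\rho)(1+\min\{n,\sigma D\})$. Since $B$ is concave,
\[
B(\sigma)-B(\sigma')\ge(1-\rho)\sigma B'(\sigma)=(1-\rho)\Big(1+\frac{2n\sigma D}{n+\sigma D}\Big)\ge(1-\rho)(1+\min\{n,\sigma D\}).\qedhere
\]
\end{proof}

The inner oracle works with a proximal version of $\Phi_A$. Fix $q\in\R^n$. For $u\in\R^{n+1}$ with $u_{n+1}>0$, let
\[
J_u(\ell,X):=\ip{\ell}{u}+\tfrac12\|\nabla\ell-q\|^2+\Rg(X),\qquad m_A(u):=\inf_{\El(A)}J_u\ \ge\ \Phi_A(u).
\]

\begin{lemma}[Progress of a cut]\label{lem:cut}\leavevmode
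\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item For $\tau\ge0$, the function $J_u+\tau\|\nabla\ell\|^2$ has a unique minimizer on $\El(A)$, and this minimizer is continuous in $(u,\tau)$.
\item Suppose that $(\ell_1,X_1)\in\El(A)$ and $J_u(\ell_1,X_1)\le m_A(u)+2\kappa$. If $v\in\V$ and $\ell_1(v)<0$, then $m_{A\cup\{v\}}(u)\ge m_A(u)+\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $u=\sigma\hat y$ and fix $a\in A$. On $\El(A)$,
\[
J_u\ge\frac\sigma2\ell(a)+\Big[\frac12\|\nabla\ell-q\|^2+\sigma\ip{\nabla\ell}{y-a}\Big]+\Big[\frac\sigma2\|X\hat a\|+\Rg(X)\Big].
\]
All three terms are bounded below, and the first two control $\ell(a)\ge0$ and $\nabla\ell$. Since $e_1,\dots,e_n,\hat a$ is a basis, the third tends to $+\infty$ as $\|X\|\to\infty$ or $\det X\to0$. So the sublevel sets are compact, locally uniformly in $(u,\tau)$, and a minimizer exists. Strict convexity determines $\nabla\ell$ and $X$, and then $\sigma>0$ determines the constant term of $\ell$. Uniqueness and the uniform compactness give continuity.

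(ii) Let $(\ell_2,X_2)$ attain $m_{A\cup\{v\}}(u)$. By simultaneous diagonalization, $X_2^2=WW^\top$ and $X_1^2=W\Gamma^2W^\top$ with $W$ invertible and $\Gamma$ positive diagonal. Put $\ell=(\ell_1+\ell_2)/2$, $d=(\ell_2-\ell_1)/2$ and $G=W\Gamma W^\top$. Define $Y,Z\succ0$ by
\[
Y^2=G+dd^\top,\qquad Z^2=\tfrac14W(I+\Gamma)^2W^\top .
\]
For $a\in A$ we have $\|W^\top\hat a\|\le\ell_2(a)$ and $\|\Gamma W^\top\hat a\|\le\ell_1(a)$. Therefore
\[
\|Y\hat a\|^2\le\ell_1(a)\ell_2(a)+d(a)^2=\ell(a)^2,\qquad\|Z\hat a\|\le\ell(a),
\]
so $(\ell,Y)$ and $(\ell,Z)$ belong to $\El(A)$.

Let $\bar J$ be the mean of $J_u(\ell_1,X_1)$ and $J_u(\ell_2,X_2)$. Both $G$ and $Z^2$ are at most $(X_1^2+X_2^2)/2$ in the semidefinite order. The term $\frac12\|\nabla\ell-q\|^2$ lies below the corresponding mean by exactly $\frac12\|\nabla d\|^2$, which is what $dd^\top$ adds to the quadratic part of $\Rg(Y)$. Since $\det G=\det X_1\det X_2$, it follows that
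\[
J_u(\ell,Y)\le\bar J-\tfrac12\log(1+d^\top G^{-1}d),\qquad
J_u(\ell,Z)\le\bar J-\sum_i\log\frac{1+\Gamma_{ii}}{2\sqrt{\Gamma_{ii}}}.
\]
The terms of the last sum are nonnegative. If some $\Gamma_{ii}\ge2$, the sum is at least $\frac12\log\frac98$. Otherwise $G\preceq2X_2^2$. In that case $d(v)>\ell_2(v)/2\ge\|X_2\hat v\|/2$, and Cauchy--Schwarz gives
\[
d^\top G^{-1}d\ge\frac{d(v)^2}{\hat v^\top G\hat v}\ge\frac18 .
\]
In both cases $m_A(u)\le\bar J-\frac32\kappa$. Inserting $2\bar J\le m_A(u)+2\kappa+m_{A\cup\{v\}}(u)$ proves the claim.
\end{proof}

Algorithm~\ref{alg:inner} takes the place of a projection of the target $c$ onto $\V$. Its input $o$ is a guess for the answer. We call one pass through its loop a \emph{round}. The simplest way to carry out line~\ref{line:decide} is to test $\ell^t$ and accept it exactly when it is valid. We leave this choice open because some tests will later be skipped.

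\begin{algorithm}[H]
\caption{Cutting oracle $\textsc{Cut}(A,y,\sigma,b,c,o)$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE Set $\pi(\ell):=c+\frac{12}{b}\nabla\ell$, \ $q:=\frac b{12}(o-c)$, \ $u\gets\sigma\hat y$, \ $r\gets b$, \ $\bar\ell\gets0$.
\WHILE{$r>0$}
\STATE For $t\ge0$, let $(\ell^t,X^t)$ minimize $J_u(\ell,X)+t\big(\ell(c)+\frac6b\|\nabla\ell\|^2\big)$ over $\El(A)$, and let $\delta(t):=J_u(\ell^t,X^t)-m_A(u)$.
\STATE If $\delta(r)\le2\kappa$, take $t=r$. Otherwise take $t\in(0,r)$ with $\kappa\le\delta(t)\le2\kappa$.
\STATE\label{line:decide} Either \emph{reject}, using a witness $v$ for $\ell^t$: \ $A\gets A\cup\{v\}$;\\
or \emph{accept}: \ $u\gets u+t\,\widehat{\pi(\ell^t)}$, \ $r\gets r-t$, \ $\bar\ell\gets\bar\ell+\frac tb\ell^t$.
\ENDWHILE
\STATE \textbf{output:} $A^+=A$, \ $s=\pi(\bar\ell)+(\nabla\ell^t-q)/b$ with $\ell^t$ from the last round, and $\bar\ell$.
\end{algorithmic}
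\end{algorithm}

By Lemma~\ref{lem:cut}(i), $\delta$ is continuous with $\delta(0)=0$. A suitable $t$ thus exists, and bisection finds it without using $g$ or the LMO.

\begin{proposition}[Cutting oracle guarantee]\label{prop:inner}
Let $y\in\conv A$, $\sigma,b>0$ and $c,o\in\R^n$. For any decisions in line~\ref{line:decide}, Algorithm~\ref{alg:inner} stops after a finite number $N$ of rounds. Its output satisfies $\frac{\sigma y+bs}{\sigma+b}\in\conv A^+$ and, with $A$ denoting the input set,
\begin{equation}\label{eq:inner}
b\,\bar\ell(s)+\kappa(N-1)+\frac{b^2}3\|s-\pi(\bar\ell)\|^2
\le\Phi_{A^+}(\sigma\hat y+b\hat s)-\Phi_A(\sigma\hat y)+\frac{b^2}{144}\|s-o\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
We use the following fact twice. If two differentiable convex functions have the same gradient at a point of a convex set, and that point minimizes one of them on the set, then it minimizes the other.

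The gradient of $\ell\mapsto\ell(c)+\frac6b\|\nabla\ell\|^2$ is $\widehat{\pi(\ell)}$. Hence $(\ell^t,X^t)$ minimizes $J_{u'}$ for $u'=u+t\,\widehat{\pi(\ell^t)}$. An accepted round therefore changes the current value $m_A(u)$ by exactly $\delta(t)+t\,\ell^t(\pi(\ell^t))$. A rejected round raises it by at least $\kappa$, by Lemma~\ref{lem:cut}(ii). An accepted round other than the last has $\delta(t)\ge\kappa$. So the quantity
\begin{equation}\label{eq:count}
m_A(u)-\sum_{\text{accepted rounds}}t\,\ell^t(\pi(\ell^t))
\end{equation}
rises by at least $\kappa$ in every round but the last, and does not fall in the last.

This quantity is bounded above. Indeed, the pair $X=I$, $\ell\equiv\max_{v\in\V}\|\hat v\|$ is always feasible and $u_{n+1}\le\sigma+b$, which bounds $m_A(u)$. The accepted weights $t$ sum to at most $b$, and $\ell^t(y)\ge0$ gives
\[
\ell^t(\pi(\ell^t))\ge\ip{\nabla\ell^t}{c-y}+\frac{12}b\|\nabla\ell^t\|^2\ge-\frac b{48}\|c-y\|^2 .
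\]
Thus $N$ is finite.

At termination the accepted weights sum to $b$, so $u=\sigma\hat y+b\,\widehat{\pi(\bar\ell)}$. The map $\ell\mapsto\ell(\pi(\ell))=\ell(c)+\frac{12}b\|\nabla\ell\|^2$ is convex. The growth of \eqref{eq:count} and Jensen's inequality give
\begin{equation}\label{eq:m}
m_{A^+}(u)\ge\Phi_A(\sigma\hat y)+\kappa(N-1)+b\,\bar\ell(\pi(\bar\ell)).
\end{equation}
The pair $(\ell^t,X^t)$ of the last round minimizes $J_u$ on $\El(A^+)$. Put $d=\nabla\ell^t-q=b(s-\pi(\bar\ell))$, so that $u+(d,0)=\sigma\hat y+b\hat s$. By the opening fact, the same pair minimizes $\ip{\ell}{u+(d,0)}+\Rg(X)$. Hence
\begin{equation}\label{eq:phi}
\Phi_{A^+}(\sigma\hat y+b\hat s)=m_{A^+}(u)+\ip qd+\tfrac12\|d\|^2 .
\end{equation}
This value is finite, so Lemma~\ref{lem:pot}(i) gives the claimed membership in $\conv A^+$.

Finally, $b\,\bar\ell(\pi(\bar\ell))=b\,\bar\ell(s)-\ip{\nabla\bar\ell}{d}$ and $\nabla\bar\ell-q=\frac b{12}(s-o)-\frac1{12}d$. Combining these with \eqref{eq:m} and \eqref{eq:phi} yields
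\[
\Phi_{A^+}(\sigma\hat y+b\hat s)-\Phi_A(\sigma\hat y)\ge\kappa(N-1)+b\,\bar\ell(s)+\frac7{12}\|d\|^2-\frac b{12}\ip{s-o}{d}.
\]
The bound $\frac b{12}\ip{s-o}d\le\frac14\|d\|^2+\frac{b^2}{144}\|s-o\|^2$ completes the proof.
\end{proof}

\section{Proposed Algorithm and Convergence Analysis}\label{sec:main}

Algorithm~\ref{alg:outer} maintains a point $y_k$, an affine function $\ell_k$, and a set $A_k$ of LMO answers. Write $E_k=E(y_k,\ell_k)$ and $z_k=z(y_k,\ell_k)$. The parameters, which are needed only if $E_0>\eps$, are
\begin{equation}\label{eq:par}
\theta=\frac1{4\gamma},\qquad S_k=\frac{(1+\theta)^k}{E_0},\qquad b_k=6\sqrt{\mu S_{k+1}},\qquad\sigma_k=\frac{b_k}{3\theta}.
\end{equation}
The algorithm does not use $D$.

\begin{algorithm}[H]
\caption{Projection-free algorithm for the VIP \eqref{VI}}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $y_0=\lmo(g(x_0))$, \ $v_0=\lmo(g(y_0))$, \ $\ell_0=\ip{g(y_0)}{\cdot-v_0}$, \ $A_0=\{y_0\}$, \ $s_{-1}=y_0$.
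\FOR{$k=0,1,\dots$}
\STATE If $E_k\le\eps$, stop and \textbf{output} $y_k$.
\STATE $w_k=\dfrac{y_k+\theta s_{k-1}}{1+\theta}$, \quad $c_k=w_k-\dfrac1\mu\Big(g(w_k)-\dfrac{\nabla\ell_k}{1+\theta}\Big)$.
\STATE $(A_{k+1},s_k,\bar\ell_k)=\textsc{Cut}(A_k,y_k,\sigma_k,b_k,c_k,s_{k-1})$.
\STATE $y_{k+1}=\dfrac{y_k+\theta s_k}{1+\theta}$, \quad $\ell_{k+1}=\dfrac{S_k\ell_k+\frac13b_k\bar\ell_k}{S_{k+1}}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The function $\ell_0$ is valid. Since $\ip{g(x_0)}{y_0-v_0}\le0$, we have
\begin{equation}\label{eq:E0}
E_0=\ip{g(y_0)}{y_0-v_0}\le\ip{g(y_0)-g(x_0)}{y_0-v_0}\le LD^2\le\eps M .
\end{equation}
Let $N_k$ be the number of rounds in iteration $k$, and define
\[
\Delta_k:=S_k\Big(E_k+\frac\mu2\|s_{k-1}-z_k\|^2\Big),\qquad\Lambda:=1+15H(750M).
\]
The next proposition controls the error and the total number of rounds by a single inequality.

\begin{proposition}[Joint bound on $\Delta_k$ and the rounds]\label{prop:outer}
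For any decisions in the rounds, $y_k,w_k\in\conv A_k\subset\V$. After $K\ge1$ iterations,
\begin{equation}\label{eq:joint}
\Delta_K+\frac\kappa3\sum_{k<K}(N_k-1)\le\Lambda+\frac{\eps S_K}2 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Feasibility.} We have $w_0=y_0\in A_0$. Suppose $y_k\in\conv A_k$. By Proposition~\ref{prop:inner}, $\conv A_{k+1}$ contains $(y_k+ts_k)/(1+t)$ for $t=3\theta$, and hence for all $t\in[0,3\theta]$. The values $t=\theta$ and $t=2\theta+\theta^2$ give $y_{k+1}$ and $w_{k+1}$.

\emph{One iteration.} Put $d_k=\|s_k-s_{k-1}\|$ and $\eta_k=\|s_k-c_k-\frac{12}{b_k}\nabla\bar\ell_k\|$. The map $Q(x)=x-g(x)/\mu$ is $\gamma$-Lipschitz on $\V$, because Assumption~\ref{ass} gives $\|Q(x)-Q(y)\|^2\le(\gamma^2-1)\|x-y\|^2$. Since $b_k/(3\mu S_{k+1})=12/b_k$,
\[
z_{k+1}=c_k+\frac{12}{b_k}\nabla\bar\ell_k+Q(y_{k+1})-Q(w_k).
\]
Moreover $\|y_{k+1}-w_k\|=\theta d_k/(1+\theta)$ and $\gamma\theta=1/4$. Hence
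\begin{equation}\label{eq:err}
\|s_k-z_{k+1}\|^2\le2\eta_k^2+\frac{d_k^2}{8(1+\theta)} .
\end{equation}
By Lemma~\ref{lem:gap}(iii) and the definition of $\ell_{k+1}$,
\[
S_{k+1}(\psi_{y_{k+1}}+\ell_{k+1})(s_k)\le S_k(\psi_{y_k}+\ell_k)(s_k)+\frac{b_k}3\bar\ell_k(s_k).
\]
Rewriting both sides with Lemma~\ref{lem:gap}(i), we find
\begin{align}
\Delta_{k+1}-\Delta_k
&\le\frac{b_k}3\bar\ell_k(s_k)+\mu S_{k+1}\|s_k-z_{k+1}\|^2-\frac{\mu S_k}2\big(\|s_k-z_k\|^2+\|s_{k-1}-z_k\|^2\big)\notag\\
&\le\frac{b_k}3\bar\ell_k(s_k)+2\mu S_{k+1}\eta_k^2-\frac{\mu S_k}8d_k^2 .\label{eq:step}
\end{align}
The second line uses \eqref{eq:err} and $\|s_k-z_k\|^2+\|s_{k-1}-z_k\|^2\ge d_k^2/2$.

By \eqref{eq:par}, $\sigma_{k+2}=(1+\theta)\sigma_k$, and therefore
\[
\sigma_{k+2}\hat y_{k+1}=\tfrac23\,\sigma_k\hat y_k+\tfrac13(\sigma_k\hat y_k+b_k\hat s_k).
\]
Write $\phi_k=\Phi_{A_k}(\sigma_k\hat y_k)$. Concavity and monotonicity of $\Phi$, followed by Lemma~\ref{lem:pot}(iii), give
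\begin{align*}
\tfrac13\big(\Phi_{A_{k+1}}(\sigma_k\hat y_k+b_k\hat s_k)-\phi_k\big)
&\le\Phi_{A_{k+1}}(\sigma_{k+2}\hat y_{k+1})-\phi_k\\
&\le\phi_{k+1}-\phi_k+4\big(B(\sigma_{k+2})-B(\sigma_{k+1})\big)=:\zeta_k .
\end{align*}
Dividing \eqref{eq:inner} by three and using $b_k^2=36\mu S_{k+1}$, we get
\[
\frac{b_k}3\bar\ell_k(s_k)+\frac\kappa3(N_k-1)+4\mu S_{k+1}\eta_k^2\le\zeta_k+\frac{\mu S_{k+1}}{12}d_k^2 .
\]
Add this to \eqref{eq:step}. Since $S_{k+1}/12\le S_k/8$, the result is
\[
\Delta_{k+1}-\Delta_k+\frac\kappa3(N_k-1)\le\zeta_k .
\]

\emph{Summation.} We have $z_0=y_0$, so $\Delta_0=1$. The sum of the $\zeta_k$ telescopes. By Lemma~\ref{lem:pot}(ii), the left side of \eqref{eq:joint} is at most
\[
1+B(\sigma_K)-\log\sigma_0+4\big(B(\sigma_{K+1})-\log\sigma_1\big)\le1+\frac52\log\frac{S_K}{S_0}+10H(\sigma_{K+1}D).
\]
Let $t=\eps S_K$. By \eqref{eq:E0}, $S_K/S_0\le tM$, so the logarithmic term is at most $5H(\sqrt{tM})$. Also $\sigma_{K+1}D=8\gamma(1+\theta)D\sqrt{\mu S_K}\le10\sqrt{tM}$. The bound is thus at most
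\[
1+15H\big(10\sqrt{tM}\big)\le1+15H\Big(\frac t{30}+750M\Big)\le\Lambda+\frac t2.\qedhere
\]
\end{proof}

It remains to say how rounds are accepted or rejected. Consider the running sum
\[
P:=S_0\ell_0+\frac13\sum_{\text{rounds accepted so far}}t\,\ell^t ,
\]
taken over all calls of Algorithm~\ref{alg:inner}. It equals $S_k\ell_k$ at the start of iteration $k$. By Lemma~\ref{lem:gap}(ii), the output is $\eps$-accurate provided that $P$ is valid at the end. We use one of two rules.

\emph{Immediate testing, used if $n\ge\gamma$.} In each round, test $\ell^t$. Accept if it is valid, and otherwise reject with the witness found.

\emph{Delayed testing, used if $n<\gamma$.} The run is divided into phases, each starting with a valid sum $P_0$. Within a phase, accept all rounds tentatively, and let $P_j$ be the sum after $j$ of them. Test $P_j$ for $j=1,2,4,\dots$, and also when Algorithm~\ref{alg:outer} is about to stop. If this stopping test passes, stop. At the first failed test, bisect between the last index known to be valid and the failed index. This gives an index $j$ and a point $v\in\V$ such that $P_{j-1}$ is valid and $P_j(v)<0$. Then $v$ is a witness for the function $\ell^t$ of round $j$. Return to round $j$, discard all later work, reject that round with $v$, and begin a new phase.

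\begin{theorem}[Operator and LMO complexity]\label{thm:main}
Let Assumption~\ref{ass} hold, let $0<\eps\le\mu D^2$, and put $M=L^2D^2/(\mu\eps)$. With the testing rules above, Algorithm~\ref{alg:outer} returns $y_T\in\V$ with
\[
\frac\mu2\|y_T-x^*\|^2\le f(y_T)\le\eps,\qquad T\le(4\gamma+1)\log(3\Lambda M).
\]
Including any discarded work, it makes $\OO(\gamma\log2M)$ evaluations of $g$, all at points of $\V$, and
\begin{equation}\label{eq:main}
\OO\Big(n\log\Big(1+\frac Mn\Big)\log\Big(2+\frac\gamma n\Big)\Big)
\end{equation}
LMO calls. For $n\ge\gamma$, the number of LMO calls is at most $2+T+172\Lambda=\OO(n\log(1+M/n))$.
\end{theorem}

\begin{remark}[Overall complexity]
For a fixed problem, both counts are $\OO(\log(1/\eps))$ as $\eps\to0$, wherever $x^*$ lies in $\V$. The bound \eqref{eq:main} is also $\OO(L^2D^2/(\mu\eps))$ uniformly in $n$. For $n\ge\gamma$ this follows from $H(M)\le M$. For $n<\gamma$ the bound is $\OO(\gamma\log2M)$, and $\gamma\le\sqrt M$. One algorithm thus removes a factor $\log(1/\eps)$ from both overall rates in \cite[Remark~3.3]{RMG}, and needs none of the extra assumptions made there.
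\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $E_0\le\eps$, the claim follows from Lemma~\ref{lem:gap}(ii). So assume $E_0>\eps$.

Call a run \emph{admissible} if $P$ is valid whenever a round is rejected. Immediate testing gives an admissible run. Under delayed testing, the history at any moment, with discarded work removed, is the beginning of an admissible run. In an admissible run $P\ge0$ on the current set $A$ at all times, since accepted functions are nonnegative on $A$ and $A$ grows only when $P$ is valid. Hence $E_k\ge\ell_k(y_k)\ge0$.

\emph{Length of an admissible run.} If $E_K>\eps$, then $\eps S_K<2\Lambda$. This follows from \eqref{eq:joint} for $K\ge1$ and from $\eps S_0<1$ for $K=0$. So the run stops at some $T$ with $\eps S_T\le\frac52\Lambda$. By \eqref{eq:E0}, $(1+\theta)^T=S_TE_0\le\frac52\Lambda M$. Since $\log(1+\theta)\ge1/(4\gamma+1)$, the bound on $T$ follows. Applying \eqref{eq:joint} with $K=T$ and $\Delta_T\ge0$ gives
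\[
\sum_{k<T}(N_k-1)\le\frac{27}{4\kappa}\Lambda\le172\Lambda .
\]
An admissible run therefore has at most $172\Lambda$ rejections and at most $T+172\Lambda$ rounds. In particular, both rules terminate. Under both, the final $P$ is valid, so Lemma~\ref{lem:gap}(ii) gives the accuracy claim. All evaluation points, tentative ones included, are feasible by Proposition~\ref{prop:outer}.

Since $M\ge\gamma^2\ge1$, we have $\Lambda=\OO(H(M))=\OO(M)$ and $T=\OO(\gamma\log2M)$. Put $\nu=\min\{n,\gamma\}\le\sqrt M$. As $n\log(1+M/n)$ increases with $n$,
\[
H(M)\ge\nu\log(1+M/\nu)\ge\frac\nu2\log(1+M),\qquad\text{and so}\qquad T=\OO\big(\tfrac\gamma\nu H(M)\big).
\]

\emph{The case $n\ge\gamma$.} There are two initial LMO calls and one per round, for a total of at most $2+T+172\Lambda=\OO(H(M))$. There are at most $2T+2$ evaluations.

\emph{The case $n<\gamma$.} Every phase but the last ends with a rejection that is never undone, so there are at most $173\Lambda$ phases. Let phase $i$ retain $j_i\ge1$ rounds, counting the rejected one. Then $\sum_ij_i\le T+172\Lambda$. Because the test indices double, phase $i$ computes at most $2j_i$ rounds and makes $\OO(\log2j_i)$ tests. From $\log2j\le\log(2\gamma/n)+jn/\gamma$ we get
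\[
\sum_i\log2j_i\le173\Lambda\log\frac{2\gamma}n+\frac n\gamma(T+172\Lambda)=\OO\Big(H(M)\log\frac{2\gamma}n\Big).
\]
Each computed round accounts for at most two evaluations. Their total is therefore $\OO(T+\Lambda)$, which is $\OO(\gamma\log2M)$ because $H(M)\le\gamma\log(1+M)$ in this case.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We now consider deterministic algorithms that receive $n,\mu,L,D,\eps$ and $x_0$, and learn about $\V$ only through the LMO. An algorithm is \emph{correct} if it returns $y\in\V$ with $f(y)\le\eps$ for every instance satisfying Assumption~\ref{ass} and every choice of minimizers by the LMO.

\begin{theorem}[LMO lower bound]\label{thm:lower}
Let $n\ge6$, $0<\mu\le L$ and $0<\eps\le\mu D^2/1200$. Every correct deterministic algorithm makes at least
\[
\frac1{15000}\,n\log\Big(1+\frac Mn\Big)
\]
LMO calls in the worst case. This holds even if $g$ is affine and known on all of $\R^n$.
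\end{theorem}

\begin{proof}
Replacing $\V$, $g(x)$ and $\eps$ by $\lambda\V$, $\lambda g(x/\lambda)$ and $\lambda^2\eps$ preserves $\mu$, $L$ and $M$. We may thus assume $D=6$. Let $m=\min\{\lfloor n/6\rfloor,\lfloor M/1200\rfloor\}\ge1$. We work in $\R^{3m}\times\R^{3m}$. Any further coordinates vanish on $\V$, and $g$ multiplies them by $\mu$.

\emph{The instances.} For $\xi\in\R^2$, let $\iota_i(\xi)\in(\R^3)^m$ have $i$th block $(1,\xi)$ and all other blocks zero. Put $\bar u=\frac1m\sum_i\iota_i(0)$ and $\omega=\sqrt{L^2-\mu^2}$. Let $C_1,\dots,C_m$ be convex polygons that contain $0$ and lie in the disk of radius $\sqrt5$ about $0$. Define
\[
\V=\conv\Big(\bigcup_i\iota_i(C_i)\Big)\times\{w:\|w\|\le1\},\qquad
g(u,w)=\big(\mu(u-\bar u)+\omega w,\ \mu w-\omega(u-\bar u)\big).
\]
The diameter is at most $2\sqrt7<6$, and $g$ is $\mu$-strongly monotone and $L$-Lipschitz. For $\|w'\|\le1$, using the point $(\bar u,w')\in\V$ in the definition of $f$ gives
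\[
f(u,w)\ge\omega\ip{w'}{u-\bar u}+\frac\mu2\|u-\bar u\|^2-\frac\mu2\|w'\|^2 .
\]
Let $\rho=12/\sqrt M=2\sqrt{\mu\eps}/L$, and note that $\omega\rho/\mu\le1$. If $\|u-\bar u\|\ge\rho$, take $w'$ of length $\omega\rho/\mu$ in the direction of $u-\bar u$. This yields $f(u,w)\ge L^2\rho^2/(2\mu)=2\eps$. A correct output therefore satisfies
\begin{equation}\label{eq:need}
\|u-\bar u\|^2<144/M .
\end{equation}

\emph{The adversary.} For each $i$ we keep a basis $(a_i,b_i)$ of $\R^2$ and a finite set $Z_i$, and we set
\[
C_i=\conv\big(Z_i\cup\{a_i,\ b_i,\ a_i-2b_i,\ b_i-2a_i\}\big).
\]
Initially the bases are standard, $Z_i=\{a_i\}$, and $x_0=(\iota_1(a_1),0)$. A query is answered by a minimizer over the current $\V$ of the form $(\iota_i(\xi),w)$, where $\xi$ is one of the listed generators of $C_i$. Repeated queries receive the same answer. We add $\xi$ to $Z_i$. If $\xi=a_i-2b_i$, we replace $(a_i,b_i)$ by $(\xi/5,b_i/5)$. If $\xi=b_i-2a_i$, we replace it by $(a_i/5,\xi/5)$. Otherwise the basis is kept. The two updates are symmetric, so we examine only the first.

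In coordinates $(\alpha,\beta)$ with respect to the old basis, the four old points span the quadrilateral $\{\alpha\le1,\ \beta\le1,\ |\alpha+\beta|\le1\}$, which contains $0$. The four new points are $\frac15(1,-2)$, $\frac15(0,1)$, $\frac15(1,-4)$ and $\frac15(-2,5)$, and all lie in it. Hence $C_i$ can only shrink, while it always contains $0$ and $Z_i$. All past answers thus remain correct for the current $\V$.

The update changes coordinates by $(\alpha,\beta)\mapsto(5\alpha,10\alpha+5\beta)$. This map sends the region $\{\alpha,\beta\ge0,\ \alpha+\beta\ge1\}$ into itself and sends $(1,-2)$ to $(5,0)$. By induction, $\conv Z_i$ always lies in this region in the current coordinates. The map multiplies $\ell_1$-norms by at most $15$. After $t_i$ answers from block $i$, we therefore have
\begin{equation}\label{eq:far}
\|\xi\|^2\ge\delta_i:=\tfrac12\,225^{-t_i}\qquad\text{for all }\xi\in\conv Z_i .
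\end{equation}

\emph{The output.} Suppose the algorithm never makes more than $N$ calls. It then stops against the adversary with $\sum_it_i\le N$. Its transcript is consistent with the final $\V$, so \eqref{eq:need} holds. The transcript is also consistent with the convex hull of $x_0$ and the answers, so correctness forces the output to lie in that hull. Hence $u=\sum_i\lambda_i\iota_i(\xi_i)$ with convex weights $\lambda_i$ and points $\xi_i\in\conv Z_i$. By \eqref{eq:far}, minimization over each $\lambda_i$, and Jensen's inequality,
\[
\|u-\bar u\|^2\ge\sum_i\Big[\Big(\lambda_i-\frac1m\Big)^2+\delta_i\lambda_i^2\Big]
\ge\frac1{m^2}\sum_i\frac{\delta_i}{1+\delta_i}\ge\frac{225^{-N/m}}{3m}.
\]
Together with \eqref{eq:need}, $\log225<6$ and $M/(432m)\ge e$, this gives $N\ge\frac m6\log\frac M{432m}$.

If $m=\lfloor M/1200\rfloor$, then $N\ge M/14400\ge H(M)/14400$. Otherwise $n/12\le m\le n/6$. Using $\log x\ge\frac12\log(1+x)$ for $x\ge e$, we obtain $N\ge H(M/72)/144\ge H(M)/10368$.
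\end{proof}

\section{Further Discussion, Limitations, and Future Directions}\label{sec:disc}

\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item \textbf{Why the costs do not multiply:} A single call of Algorithm~\ref{alg:inner} may take many rounds, but all except one are paid for by an increase of $\Phi$. The oracle certifies a step with three times the weight of the step actually taken. This makes the next extrapolated point feasible at no extra cost, and concavity retains a third of the increase for later iterations.

\item \textbf{Extension to monotone operators:} Suppose $g$ is only monotone, a case left for future work in \cite{RMG}. Apply Theorem~\ref{thm:main} to $g(x)+\mu(x-x_0)$ with $\mu=\eps/D^2$, so that $\gamma=1+LD^2/\eps$ and $M=\gamma^2$. By Lemma~\ref{lem:gap}(ii), the output $y$ satisfies
\[
\ip{g(y)}{y-x}\le\eps+\frac\mu2\big(\|x-x_0\|^2-\|y-x_0\|^2\big)\le\frac32\eps\qquad\text{for all }x\in\V .
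\]
This takes $\OO(\gamma\log2\gamma)$ evaluations and the number of LMO calls in \eqref{eq:main}.

\item \textbf{Relation to prior guarantees:} The constants in the $\log^2(1/\eps)$ rate of \cite{RMG} depend on distances to the boundary, whereas those in our logarithmic rate depend on $n$. The improvement concerns the order in $\eps$ and the worst case over sets. Particular sets may allow fewer calls at moderate accuracy. Also, the logarithm in our evaluation count contains $\mu D^2$ where that of \cite{RMG} contains $f(x_0)$.

\item \textbf{Limitations and future directions:}
\begin{itemize}
\item The results count oracle calls. Each round solves explicit convex programs with $\OO(n^2)$ variables and one second-order cone constraint per stored point, and we assume these are solved exactly. We make no claim about running time and report no experiments. The constants are large and have not been optimized.
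\item For $n<\gamma$, a factor $\log(2+\gamma/n)$ separates the upper and lower bounds on LMO calls. We do not claim that the evaluation count is optimal in low dimension.
\item Theorem~\ref{thm:lower} covers deterministic algorithms with feasible output. We leave the randomized case open.
\end{itemize}
\end{enumerate}

\end{document}
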